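\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title[Delay-induced drift of Deep Q-Network weights]{The Delay-Induced Drift of Deep Q-Network Weights and Its Sharp Dependence on the Horizon}
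\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lu and Mo model the weights of the Deep Q-Network (DQN) by a stochastic delay differential equation (SDDE) whose delay $\tau$ is the target period times the step size. An overparametrized network has a manifold of optimal weights, and we ask how the delay decides where on this manifold the weights go. We prove that, over long times, DQN and the SDDE converge to the same diffusion on the manifold, even when optimal actions are tied. The delay enters only through one term of the drift, a sum of stochastic areas times Lie brackets of the network's gradients. Let $H=1/(1-\gamma)$ be the horizon. A delay of order $\log H$ keeps the values stable on any finite decision process. Beyond it, the drift differs from that of supervised learning by $O(H/\tau)$, and this order is attained, for instance by sigmoid networks. In a reversible two-state example the limiting weights converge without a target network, escape to infinity for delays between a constant and $(3/5-o(1))H$, and converge again above $(3/5+o(1))H$. The proof uses a normal projection and an averaging argument for a nonsmooth delay equation.
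\end{abstract}

\maketitle

\section{Introduction}
Q-learning \cite{WD} estimates the optimal action-value function of a Markov decision process (MDP) by regressing on targets built from its own estimate. The Deep Q-Network (DQN) \cite{Mnih} does this with a neural network. It draws transitions from a replay buffer, and computes the targets from a copy of the weights that is refreshed only every $m$ steps.

Lu and Mo \cite{LM} describe the weights of DQN, with step size $\eta$ and injected noise of intensity $\delta$, by a stochastic delay differential equation (SDDE). The target network becomes a delay of length $\tau=m\eta$. They compare the algorithm with the equation over a fixed number of steps, and they interpret the delay as a source of stability.

Their equation is about weights rather than values, and this suggests a question. An overparametrized network represents the optimal values by a whole manifold of weights. The mean update vanishes there for every delay, but the noise does not, and the weights keep moving. \emph{Does the delay influence where they go? How long must it be for DQN to select its weights as supervised learning would?}

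We give three answers. First, on the scale of $1/(\eta(\eta+\delta))$ steps, the algorithm and the SDDE converge to one diffusion on the manifold (Theorem \ref{thm:limit}). Its drift is the sum of a gradient, which does not depend on $\tau$, and a circulation term, which does. The second term has a simple origin. The error in the values runs around small loops, and a loop of values need not close up in weight space.

Second, the drift is within $O(H/\tau)$ of the drift of supervised learning, where $H=1/(1-\gamma)$ and $\gamma$ is the discount factor. This order is sharp (Theorem \ref{thm:horizon}). A delay of order $\log H$ suffices to stabilize the values, so there is a wide range of delays in which the values are correct while bootstrapping can dominate the motion of the weights.

Third, the delay can itself be the cause of instability. We solve an on-policy, reversible example in which the weights follow a gradient flow when there is no target network, and are carried to infinity when there is one. They settle again only when $\tau$ passes $(3/5+o(1))H$. If the injected noise is not negligible, as in \cite{LM}, they escape for every positive delay (Theorem \ref{thm:example}).

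\subsection{Literature review and motivations}
The theory of target networks is mostly concerned with convergence to a fixed point. Slowly updated targets were shown to stabilize linear methods in \cite{ZYW,Lee}, overparametrized linear methods in \cite{Che}, and nonlinear methods under regularity conditions in \cite{FSW}. Weissmann et al.\ \cite{Weis} optimize the target period for tabular Q-learning. Pich\'e et al.\ \cite{Piche} observe that a target network can also create divergence of the mean iteration. Feature learning under bootstrapping, with one step per target, is studied in \cite{LZZZ}. The motion considered here is invisible to the mean iteration, and it is absent from linear and tabular models.

For supervised learning, noise-induced motion along a manifold of minimizers was found by Blanc et al.\ \cite{Blanc}. Li, Wang and Arora \cite{LWA} derived its limiting diffusion from Katzenberger's theorem \cite{Katz}. The trace and the log-determinant in our potential \eqref{e:Phi} are the analogues of their regularizers. They also show that a specially designed noise can produce a non-gradient drift. Gu et al.\ \cite{Gu} obtain such a limit for Local SGD, whose synchronization period is scaled like our target period.

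The closest work in reinforcement learning is that of Kumar et al.\ \cite{DR3}. They give a local stationarity condition for the implicit regularization of noisy temporal-difference learning, under a fixed policy and with no delay. We follow the weights over distances of order one, keep the maximum over actions, and determine the dependence on the delay. With no delay and no ties, the existence of a limit falls within the framework of \cite{Katz}. That framework uses a twice differentiable limit map of the mean flow, which ties can destroy. We use the nearest-point projection instead, and average over the fluctuations of the values.

Several ideas are borrowed. That a fast area produces a Lie bracket drift is classical; see \cite{Suss}. Our moment bound uses a rescaling in the spirit of Borkar and Meyn \cite{BM}. The bias of order $\sqrt\eta$ caused by ties in tabular Q-learning was studied in \cite{ZHCX}. The rotating features of our example recall the spiral of Tsitsiklis and Van Roy \cite{TVR}. Without delay, temporal-difference learning on a reversible chain is a gradient method \cite{Oll}, which is why we choose such a chain to isolate the effect of the delay.

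\subsection{Notations and organization}
We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm, and use the same symbols for the operator norms. The norm of a random variable in $L^p$ is $\|\cdot\|_p$. For matrices, $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$.

Section \ref{s:setting} describes the model and Section \ref{s:main} states the results. Section \ref{s:proof} proves them from three lemmas, whose proofs are in the appendices.

\section{Background and setting}\label{s:setting}
Consider an MDP with finitely many state-action pairs $i=(s,a)$, numbered $1,\dots,N$, and with discount factor $\gamma\in(0,1)$. Given $i$, it produces a reward $r$ and a next state $s'$. The Bellman operator
\[
(\T z)_i=\E\big[r+\gamma\max_{a}z(s',a)\,\big|\,i\big],\qquad z\in\R^N,
\]
has a unique fixed point $Q^*$. As in \cite{LM}, replay is modelled by independent sampling.

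\begin{assumption}\label{a:1}
The transitions $(i_n,r_n,s_n')$ are i.i.d., with $\mathbb P(i_n=i)=q_i>0$ for every $i$. The rewards have finite moments of all orders.
\end{assumption}

The network is a map $Q:\R^d\to\R^N$ with $d>N$ and coordinates $Q_i(\theta)=Q(s,a;\theta)$. Let $J$ be its $N\times d$ Jacobian and $K=JJ^{\top}$ its tangent kernel. The manifold of optimal weights is
\[
M=\{\theta\in\R^d:\ Q(\theta)=Q^*,\ K(\theta)\text{ is invertible}\}.
\]

\begin{assumption}\label{a:2}
The map $Q$ and its derivatives up to order four are bounded and continuous, and $M$ is not empty.
\end{assumption}

Put $\bar n=m\lfloor n/m\rfloor$. With independent standard Gaussian vectors $W_n$ and $\delta\ge0$, the DQN iteration is
\begin{equation}\label{e:dqn}
\theta_{n+1}=\theta_n+\eta\big[r_n+\gamma\max_aQ(s_n',a;\theta_{\bar n})-Q_{i_n}(\theta_n)\big]\nabla Q_{i_n}(\theta_n)+\sqrt{\eta\delta}\,W_{n+1}.
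\end{equation}
The usual algorithm has $\delta=0$, and $m=1$ means that there is no target network. Given $\theta_n=x$ and $\theta_{\bar n}=x'$, the vector that multiplies $\eta$ has mean
\[
-b(x,x')=J(x)^{\top}D\big(\T Q(x')-Q(x)\big),\qquad D=\diag(q_i).
\]
Let $\Sigma(x,x')$ be its covariance matrix. The SDDE of \cite{LM} is
\begin{equation}\label{e:sdde}
\dd X_t=-b(X_t,\bar X_t)\,\dd t+\big(\eta\Sigma(X_t,\bar X_t)+\delta I\big)^{1/2}\dd B_t,
\qquad \bar X_t=X_{m\eta\lfloor t/(m\eta)\rfloor}.
\end{equation}
Throughout, $x_n$ stands either for $\theta_n$ or for $X_{n\eta}$, where $X$ is any solution of \eqref{e:sdde}. The parameters run through a sequence along which
\begin{equation}\label{e:regime}
\eps:=\eta+\delta\to0,\qquad \eta/\eps\to\alpha\in[0,1].
\end{equation}
Either $m\eta=\tau>0$ is fixed, or $m=1$, in which case we set $\tau=0$.

\begin{remark}
The usual algorithm has $\alpha=1$, while the condition $\eta\le\delta$ of \cite{LM} gives $\alpha\le1/2$. The boundedness in Assumption \ref{a:2} is a convenience. The iteration will be stopped on leaving a bounded set, and any $C^4$ network can be cut off outside that set.
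\end{remark}

\section{Main Results}\label{s:main}
We first construct the equation for the fast fluctuations of the values, and then the equation for the slow motion of the weights. Let $\mathcal A^*(s)$ be the set of optimal actions at $s$, and define
\[
(\T_0z)_i=\gamma\,\E\big[\max_{a\in\mathcal A^*(s')}z(s',a)\,\big|\,i\big].
\]
This map is positively homogeneous and $\gamma$-Lipschitz for $|\cdot|_\infty$. It is linear when there are no ties. For small $z$ we have $\T(Q^*+z)=Q^*+\T_0z$. Hence, for all $z$,
\begin{equation}\label{e:tangent}
\T(Q^*+z)=Q^*+\T_0z+O(|z|^2).
\end{equation}
Let $v_i=\Var(r+\gamma\max_aQ^*(s',a)\mid i)$ and $\Gamma=\diag(q_iv_i)$. At a point $y\in M$, put
\[
G=KD,\qquad \Lambda=\alpha K\Gamma K+(1-\alpha)K .
\]
While the weights are near $y$, the error $(Q-Q^*)/\sqrt\eps$ will be shown to follow
\begin{equation}\label{e:fast}
\dd Z_t=G\big(\T_0Z_{[t]}-Z_t\big)\,\dd t+\dd w_t ,
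\end{equation}
where $w$ is a Brownian motion with covariance $\Lambda$. Here $[t]=\tau\lfloor t/\tau\rfloor$ if $\tau>0$, and $[t]=t$ if $\tau=0$. We call $t$ a \emph{refresh time} if $[t]=t$.

For a randomized policy $\mu$ that uses only optimal actions, let $P^\mu$ be its transition matrix on state-action pairs. Let $M_\tau$ be the set of $y\in M$ for which there are $C,c_0>0$ such that
\begin{equation}\label{e:stable}
\dot u_t=G\big(\gamma P^{\mu_{[t]}}u_{[t]}-u_t\big)\quad\Longrightarrow\quad |u_t|\le Ce^{-c_0t}|u_0|
\end{equation}
for every measurable family $(\mu_t)$ of such policies. Without ties, this is linear stability of the values.

\begin{lemma}\label{l:fast}
(i) The set $M_\tau$ is open in $M$. It contains $y$ if $|e^{-\tau G(y)}|_\infty\le1/(4H)$. If every $\gamma P^\mu$ is a strict contraction of $L^2(q)$, then $M_\tau=M$ for all $\tau\ge0$.

(ii) For $y\in M_\tau$, equation \eqref{e:fast} has a solution $Z^*$, unique in law, that has the same distribution at all refresh times. Let $Z$ be the solution with initial value $\zeta$ and with $w$ replaced by $cw$, where $c\ge0$. For every $p$, uniformly on compact subsets of $M_\tau$,
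\begin{equation}\label{e:mix}
\sup_t\|Z_t^*\|_p\le C,\qquad \|Z_t-cZ_t^*\|_p\le Ce^{-c_0t}(|\zeta|+c).
\end{equation}

(iii) The matrix
\[
A_\tau(y)=\frac1\tau\int_0^\tau\E\big[(\T_0Z_0^*-Z_t^*)Z_t^{*\top}\big]\dd t,
\]
read as the integrand at $t=0$ when $\tau=0$, is locally Lipschitz on $M_\tau$.
\end{lemma}

Let $\Pi$ be the orthogonal projection onto the tangent space of $M$. Define the vector field
\begin{equation}\label{e:V}
V_\tau=\sum_{i,j}(\Theta_\tau)_{ij}\,\Pi\,\nabla^2Q_i\nabla Q_j,\qquad \Theta_\tau=DA_\tau K^{-1}.
\end{equation}
It\^o's formula for $Z^*Z^{*\top}$ between two refresh times gives $GA_\tau+A_\tau^{\top}G^{\top}+\Lambda=0$. Since $GA_\tau=K\Theta_\tau K$, this says that
\begin{equation}\label{e:sym}
\Theta_\tau+\Theta_\tau^{\top}=-\alpha\Gamma-(1-\alpha)K^{-1}.
\end{equation}
Thus only $\Omega_\tau=(\Theta_\tau-\Theta_\tau^{\top})/2$ depends on the delay. Its entries are the mean rates at which $K^{-1}Z^*$ sweeps out signed area in the coordinate planes. Using $\nabla K_{ij}=\nabla^2Q_i\nabla Q_j+\nabla^2Q_j\nabla Q_i$, we obtain
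\begin{equation}\label{e:split}
V_\tau=-\nabla_M\Phi+\sum_{i<j}(\Omega_\tau)_{ij}\,\cB_{ij},
\end{equation}
where
\begin{equation}\label{e:Phi}
\Phi=\frac\alpha4\tr(\Gamma K)+\frac{1-\alpha}4\log\det K,\qquad
\cB_{ij}=\Pi\big(\nabla^2Q_i\nabla Q_j-\nabla^2Q_j\nabla Q_i\big).
\end{equation}
The vector $\cB_{ij}$ is the tangential part of the Lie bracket of $\nabla Q_j$ and $\nabla Q_i$.

Let $Y$ be the diffusion on $M_\tau$ that starts at $y_0$ and has generator
\[
\cL f=\frac{1-\alpha}{2}\Delta_Mf+\langle V_\tau,\nabla_Mf\rangle ,
\]
where $\Delta_M$ is the Laplace--Beltrami operator. It is uniquely defined until it has left every compact subset of $M_\tau$. For $\alpha=1$ it is the solution of $\dot Y=V_\tau(Y)$.

\begin{theorem}\label{thm:limit}
Suppose that Assumptions \ref{a:1} and \ref{a:2} and \eqref{e:regime} hold. Let $x_0=y_0\in M_\tau$ and $T>0$. Let $U\ni y_0$ be a bounded open subset of $\R^d$ with $\overline U\cap\{Q=Q^*\}\subset M_\tau$, and let $\nu=\min\{n:x_n\notin U\}$. Then the processes
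\[
Y^\eps_t=x_{\lfloor t/(\eta\eps)\rfloor\wedge\nu},\qquad 0\le t\le T,
\]
are tight. Every limit point is continuous, takes values in $M$, and has the same law as $Y$ when both are stopped on leaving $U$.

In particular, if $Y$ is almost surely defined on $[0,T]$, then $(x_{\lfloor t/(\eta\eps)\rfloor})_{t\le T}$ converges in law to $Y$, both for the iteration \eqref{e:dqn} and for the SDDE \eqref{e:sdde}.
\end{theorem}

If the target is frozen for ever at a point of $M$, then \eqref{e:dqn} is supervised regression on the noisy labels $r+\gamma\max_aQ^*(s',a)$. This amounts to replacing $\T_0$ by $0$. Then $Z^*$ is an Ornstein--Uhlenbeck process whose covariance $S$ solves $GS+SG^{\top}=\Lambda$. Accordingly, the \emph{supervised drift} $V_\infty$ is defined by \eqref{e:V} with $\Theta_\infty=-DSK^{-1}$. This matrix also satisfies \eqref{e:sym}.

\begin{theorem}\label{thm:horizon}
(i) Let $y\in M$, and let $\kappa$ bound $|K(y)|$, $|K(y)^{-1}|$, all $|\nabla^2Q_i(y)|$ and all $v_i$. There is a constant $C$, depending only on $q$ and $\kappa$, such that $\tau\ge C\log(2H)$ implies
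\[
y\in M_\tau\qquad\text{and}\qquad |V_\tau(y)-V_\infty(y)|\le \frac{CH}{\tau}.
\]

(ii) Consider the MDP with one action and two states that alternate deterministically, with $q=(1/2,1/2)$. Fix any network, a point $y$ where $K$ is invertible, and the variances of the rewards. Choose the mean rewards so that $Q^*=Q(y)$. Then, as $\gamma\to1$,
\[
\lim_{\tau\to\infty}\tau\big(V_\tau(y)-V_\infty(y)\big)
=\left[H\,\frac{(S_{11}+S_{22}-2S_{12})(K_{11}-K_{22})}{4\tr K\,\det K}+O(1)\right]\cB_{12}(y).
\]
\end{theorem}

\begin{remark}
Suppose that $\alpha=0$, or that all $v_i$ equal some $v$. Then $S=(\alpha vK+(1-\alpha)D^{-1})/2$, so $\Theta_\infty$ is symmetric and $V_\infty=-\nabla_M\Phi$. A delay $\tau\gg H$ therefore gives DQN the implicit regularizer $\Phi$, whatever the transitions and the ties. For $\alpha=1$, the function $\Phi$ decreases along $Y$ wherever $|\nabla_M\Phi|>CH/\tau$.
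\end{remark}

\begin{remark}
The leading term in (ii) is nonzero for ordinary networks. The matrix $S$ is positive definite if $\alpha<1$ or if both rewards are random. Take $Q_i=\sum_ka_k\sigma(w_{ki})$ with the sigmoid $\sigma$, at a point where the two feature vectors $(\sigma(w_{ki}))_k$ are linearly independent. The vector $\nabla^2Q_1\nabla Q_2-\nabla^2Q_2\nabla Q_1$ has zero $a$-components, and its $w_{k1}$-component is $\sigma'(w_{k1})\sigma(w_{k2})>0$. A normal vector $\lambda_1\nabla Q_1+\lambda_2\nabla Q_2$ with zero $a$-components must vanish. Hence $\cB_{12}\ne0$. With at least two neurons, the independence of the features and $K_{11}\neq K_{22}$ both hold at almost every point, by analyticity.
\end{remark}

Finally we show what this drift can do. Take the MDP of Theorem \ref{thm:horizon}(ii) with centred Gaussian rewards of variances $1/2$ and $2$. It is reversible, the replay is on-policy, and $Q^*=0$. For $\theta=(u,z_1,z_2)$ and $\varphi(u)=2-\cos u$, let
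\begin{equation}\label{e:net}
\begin{aligned}
Q_1(\theta)&=2\sqrt{\varphi(u)}\,(\cos u\,\tanh z_1+\sin u\,\tanh z_2),\\
Q_2(\theta)&=\sqrt{\varphi(u)}\,(-\sin u\,\tanh z_1+\cos u\,\tanh z_2).
\end{aligned}
\end{equation}
Both assumptions hold, and $M$ is the $u$-axis, which we identify with $\R$.

\begin{theorem}\label{thm:example}
For the network \eqref{e:net} and every $\tau\ge0$, we have $M_\tau=M$, and $Y$ is defined for all time. The following statements hold from every starting point.

(i) Let $\alpha<1$ and $\gamma\in(0,1)$. If $\tau=0$, then $Y$ is recurrent. If $\tau>0$, then $Y_t\to+\infty$ almost surely.

(ii) Let $\alpha=1$. If $\tau=0$, then $Y_t$ converges. For each $\vartheta\in(0,3/5)$ there are $\tau_0$ and $H_0$ such that, for $H\ge H_0$,
\begin{align*}
\liminf_{t\to\infty}Y_t/t>0\quad&\text{if }\ \tau_0\le\tau\le(3/5-\vartheta)H,\\
Y_t\text{ converges}\quad&\text{if }\ \tau\ge(3/5+\vartheta)H.
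\end{align*}
\end{theorem}

\begin{remark}
By Theorem \ref{thm:limit}, escape has the following meaning for the algorithm. Given any distance, its weights travel that far in $O(1/(\eta\eps))$ steps, with probability as close to one as we wish when $\eps$ is small. Its values meanwhile stay within $o(1)$ of $Q^*$.
\end{remark}

\section{Primary lemmas and the proof of main theorems}\label{s:proof}
As in \cite{LM}, we distinguish an internal chain, which runs inside a block of steps, from an external chain, which is observed at the ends of blocks. Our blocks contain many target periods. Subsections \ref{ss:int} and \ref{ss:ext} prove Theorem \ref{thm:limit}, and the last two subsections prove Theorems \ref{thm:horizon} and \ref{thm:example}.

Write $\E_n$ for the conditional expectation given the past up to step $n$, and put
\[
\Delta x_n=x_{n+1}-x_n,\qquad e_n=\frac{Q(x_n)-Q^*}{\sqrt\eps},\qquad \rho_n=\sqrt\eps\,(|e_n|+|e_{\bar n}|).
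\]
The next lemma contains all that we use about the two models.

\begin{lemma}\label{l:step}
For both \eqref{e:dqn} and \eqref{e:sdde}, and for every $p\ge2$,
\begin{align*}
\E_n\Delta x_n&=-\eta\, b(x_n,x_{\bar n})+O\big(\eta^2(\rho_n+\eps)\big),\\
\E_n[\Delta x_n\Delta x_n^{\top}]&=\eta^2(J^{\top}\Gamma J)(x_n)+\eta\delta I+O\big(\eta\eps(\rho_n+\eps)\big),\\
\E_n|\Delta x_n|^p&\le C_p(\eta\eps)^{p/2}.
\end{align*}
\end{lemma}

Fix a compact set $\cK\subset M_\tau$. Since $M$ is a $C^4$ submanifold, the nearest-point projection $\pi$ onto $M$ is $C^3$ near $\cK$. Given $f\in C^3(M)$, choose a compactly supported $F\in C^3(\R^d)$ that equals $f\circ\pi$ near $\cK$. Put $\Xi_{ij}=\langle\nabla^2Q_i\nabla Q_j,\nabla_Mf\rangle$, so that $\langle V_\tau,\nabla_Mf\rangle=\langle\Xi,\Theta_\tau\rangle$.

\begin{lemma}\label{l:geom}
On $\cK$ we have $J\nabla^2FJ^{\top}=0$ and $\tr\nabla^2F=\Delta_Mf$. Uniformly in $y\in\cK$ and $x\in\R^d$,
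\[
J(x)\nabla F(x)=\Xi(y)K(y)^{-1}\big(Q(x)-Q^*\big)+O\big(|x-y|\,|Q(x)-Q^*|+|x-y|^8\big).
\]
\end{lemma}

\subsection{Approximation of the internal chain}\label{ss:int}
Let $L\ge1$ be a refresh time. A block consists of $n_L=\lfloor L/\eta\rfloor$ steps, which is a multiple of $m$. On the time scale of Theorem \ref{thm:limit} it lasts $h=n_L\eta\eps\sim L\eps$.

\begin{proposition}\label{p:block}
There are $C,c_0>0$, independent of $L$, such that the following holds for each $L$ once $\eps$ is small enough. If $x_0$ is deterministic, $y\in\cK$, $|x_0-y|\le\eps^{1/8}$ and $\ell=1+|e_0|$, then
\begin{align}
\big\|\max_{n\le n_L}|x_n-x_0|\big\|_4&\le C_L\sqrt\eps\,\ell,\label{e:osc}\\
\E|e_{n_L}|^4&\le C\big(e^{-c_0L}|e_0|^4+1\big),\label{e:contract}\\
\big|\E F(x_{n_L})-F(x_0)-h\cL f(y)\big|&\le Ch\ell^2/L,\label{e:gen}
\end{align}
where only $C_L$ depends on $L$.
\end{proposition}

\begin{proof}
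\emph{Step 1: moments.} Let $e_*=\max_{n\le n_L}|e_n|$ and $d_*=\max_{n\le n_L}|x_n-y|$. We have $|b(x_n,x_{\bar n})|\le C\rho_n$. Lemma \ref{l:step} and Taylor's formula therefore give
\[
|\E_n(e_{n+1}-e_n)|\le C\eta(1+|e_n|+|e_{\bar n}|),\qquad \E_n|e_{n+1}-e_n|^p\le C_p\eta^{p/2}.
\]
The same bounds hold for the increments of $x_n/\sqrt\eps$. By Burkholder's inequality and the discrete Gronwall lemma,
\begin{equation}\label{e:moments}
\|e_*\|_p\le C_{L,p}\,\ell,\qquad \big\|\max_{n\le n_L}|x_n-x_0|\big\|_p\le C_{L,p}\sqrt\eps\,\ell,\qquad \|d_*\|_p\le C_{L,p}\,\eps^{1/8}.
\end{equation}
The last bound uses $\sqrt\eps\,\ell\le C\eps^{1/8}$. This proves \eqref{e:osc}. Note also that $\rho_n\le2\sqrt\eps\,e_*\le Cd_*$.

\emph{Step 2: the fast limit.} Consider any sequence of admissible pairs $(x_0,y)$ with $\eps\to0$. After passing to a subsequence, we have $y\to y_\infty\in\cK$, $e_0/\ell\to\zeta$ and $1/\ell\to c$, where $|\zeta|+c=1$. Write
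\begin{equation}\label{e:rec}
e_{n+1}-e_n=\eta G(y)(\T_0e_{\bar n}-e_n)+\eps^{-1/2}J(y)(\Delta x_n-\E_n\Delta x_n)+\mathcal R_n .
\end{equation}
By \eqref{e:tangent} and Lemma \ref{l:step},
\begin{align*}
\mathcal R_n={}&\eps^{-1/2}\big(J(x_n)-J(y)\big)(\Delta x_n-\E_n\Delta x_n)\\
&+O\big(\eps^{-1/2}|\Delta x_n|^2\big)+O\big(\eta(d_*+\eps)(1+e_*)\big).
\end{align*}
Doob's inequality for the first term, together with \eqref{e:moments}, yields
\[
\E\max_{k\le n_L}\Big|\sum_{n<k}\mathcal R_n\Big|\le C_L\eps^{1/8}\ell .
\]
The middle term of \eqref{e:rec} is a martingale difference. Its fourth moment is $O(\eta^2)$, and its conditional covariance is $\eta[\Lambda(y)+O(d_*+\eps+|\eta/\eps-\alpha|)]$. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, its partial sums up to $\lfloor t/\eta\rfloor$ converge in law to a Brownian motion $w$ with covariance $\Lambda(y_\infty)$.

Divide \eqref{e:rec} by $\ell$ and use the positive homogeneity of $\T_0$. The step function $t\mapsto e_{\lfloor t/\eta\rfloor}/\ell$ solves the integral form of \eqref{e:fast} with a forcing that converges in law to $cw$. The incomplete last step adds only $O(\eta e_*/\ell)$ to that forcing. By Gronwall's lemma, the solution on $[0,L]$ is continuous in $G$, the initial value and the forcing, for the uniform norm. Hence
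\begin{equation}\label{e:conv}
(e_{\lfloor t/\eta\rfloor}/\ell)_{t\le L}\longrightarrow(Z_t)_{t\le L}\quad\text{in law},
\end{equation}
where $Z$ is the process of Lemma \ref{l:fast}(ii) at $y_\infty$. By \eqref{e:moments}, expectations of continuous functionals of polynomial growth converge as well. With \eqref{e:mix} this gives
\begin{equation}\label{e:c1}
\E|e_{n_L}|^4\le C\big(e^{-4c_0L}|e_0|^4+1\big)+o(\ell^4).
\end{equation}

\emph{Step 3: averaging.} Expand $F$ to second order and apply \eqref{e:tangent} and Lemmas \ref{l:step} and \ref{l:geom}. With $\Xi$ and $K$ evaluated at $y$,
\begin{align*}
\frac{\E_nF(x_{n+1})-F(x_n)}{\eta\eps}={}&\big\langle\Xi,\,D(\T_0e_{\bar n}-e_n)e_n^{\top}K^{-1}\big\rangle+\frac{\delta}{2\eps}\Delta_Mf(y)\\
&+O\big((d_*+\eps)(1+e_*)^2+\eps^{-1/2}d_*^8e_*\big).
\end{align*}
By \eqref{e:moments}, the expectation of the error is $o(\ell^2)$. By \eqref{e:conv},
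\[
\frac1{\ell^2n_L}\sum_{n<n_L}\E\big[(\T_0e_{\bar n}-e_n)e_n^{\top}\big]\longrightarrow\frac1L\int_0^L\E\big[(\T_0Z_{[t]}-Z_t)Z_t^{\top}\big]\dd t .
\]
Replacing $Z$ by $cZ^*$ changes the integrand by at most $Ce^{-c_0t}$, by \eqref{e:mix}. So the limit is $c^2A_\tau(y_\infty)+O(1/L)$. Since $\ell^{-2}A_\tau(y)\to c^2A_\tau(y_\infty)$, summing over the block gives
\begin{equation}\label{e:c2}
\big|\E F(x_{n_L})-F(x_0)-h\cL f(y)\big|\le h\ell^2\big(C/L+o(1)\big).
\end{equation}
The constants in \eqref{e:c1} and \eqref{e:c2} depend neither on $L$ nor on the sequence. Every sequence has a subsequence as in Step 2, so the $o(\cdot)$ terms are uniform in $(x_0,y)$. For fixed $L$ they can be absorbed, which proves \eqref{e:contract} and \eqref{e:gen}.
\end{proof}

\subsection{Approximation of the external chain}\label{ss:ext}
\begin{proof}[Proof of Theorem \ref{thm:limit}]
Let $\cK$ be a compact neighbourhood of $\overline U\cap M$ in $M_\tau$. By compactness and the invertibility of $K$, for small $\eps$ every $x\in\overline U$ with $|Q(x)-Q^*|\le\eps^{1/6}$ satisfies $\pi(x)\in\cK$ and $|x-\pi(x)|\le\eps^{1/8}$.

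Take $L$ so large that $Ce^{-c_0L}\le1/2$ in \eqref{e:contract}. Put $\tilde x_k=x_{kn_L}$ and $\tilde e_k=e_{kn_L}$. Let $k^*$ be the first $k$ with $kn_L\ge\nu$ or $|Q(\tilde x_k)-Q^*|>\eps^{1/6}$. On $\{k<k^*\}$, Proposition \ref{p:block} applies conditionally to the block that starts at $\tilde x_k$, with $y=\pi(\tilde x_k)$. Thus the numbers $p_k=\E[|\tilde e_k|^4;\,k\le k^*]$ satisfy $p_0=0$ and $p_{k+1}\le p_k/2+C$, whence
\begin{equation}\label{e:unif}
\sup_k\E\big[|\tilde e_k|^4;\,k\le k^*\big]\le2C .
\end{equation}
This bound does not depend on $L$.

Only the $O(1/\eps)$ blocks with $k\le T/h+1$ matter. By Markov's inequality and \eqref{e:unif}, the probability that $|Q(\tilde x_k)-Q^*|>\eps^{1/6}$ for such a $k\le k^*$ is $O(\eps^{-1}\eps^{2}\eps^{-2/3})=O(\eps^{1/3})$. By \eqref{e:osc} and \eqref{e:unif}, the fourth powers of the oscillations of $x_n$ over the blocks with $k<k^*$ have a sum of expectation $O(\eps)$. Consequently
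\begin{equation}\label{e:close}
\sup_{t\le T}\Big(\big|Y^\eps_t-\tilde x_{\lfloor t/h\rfloor\wedge k^*}\big|+\operatorname{dist}(Y_t^\eps,\cK)\Big)+\big|(hk^*)\wedge T-\nu_\eps\big|\to0
\end{equation}
in probability, where $\nu_\eps=(\eta\eps\nu)\wedge T$.

For tightness, let $f$ be a coordinate function and take the Doob decomposition of $F(\tilde x_{k\wedge k^*})$. By \eqref{e:gen} and \eqref{e:unif}, the increment of the predictable part from $j$ to $k$ has second moment $O(h^2|k-j|^2)$. By \eqref{e:osc}, \eqref{e:unif} and Burkholder's inequality, the increment of the martingale part has fourth moment $O(h^2|k-j|^2)$. Kolmogorov's criterion applies to the linear interpolations of both parts. With \eqref{e:close}, this shows that $Y^\eps$ is tight and that its limit points are continuous and $\cK$-valued.

Let $(\hat Y,\hat\nu)$ be a limit point of $(Y^\eps,\nu_\eps)$. Take any $f\in C^3(M)$, and extend $\cL f$ from $\cK$ to a continuous function with compact support in $\R^d$. Let $s<t\le T$, and let $\Psi$ be a continuous function of finitely many of the variables $(Y_r^\eps,r\wedge\nu_\eps)$, $r\le s$, with $|\Psi|\le1$. It is determined before any block with $k\ge s/h$ begins. Sum \eqref{e:gen} over $s/h\le k<(t/h)\wedge k^*$, and use \eqref{e:unif} and \eqref{e:close}. This gives
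\[
\limsup_{\eps\to0}\left|\E\Big[\Psi\cdot\Big(F(Y_t^\eps)-F(Y_s^\eps)-\int_{s\wedge\nu_\eps}^{t\wedge\nu_\eps}\cL f(Y_r^\eps)\,\dd r\Big)\Big]\right|\le\frac{CT}{L}.
\]
The left side does not involve $L$, so it is zero. Hence $f(\hat Y_t)-\int_0^{t\wedge\hat\nu}\cL f(\hat Y_r)\dd r$ is a martingale.

If $\hat\nu<T$, then $\hat Y_{\hat\nu}\notin U$, because the complement of $U$ is closed. By optional stopping, $\hat Y$ solves the martingale problem for $\cL$ up to its first exit from $U$. The coefficients of $\cL$ are locally Lipschitz, so this stopped problem has a unique solution. This proves the first assertion.

For the second, let $\beta>0$. Choose a compact subset of $M_\tau$ that contains the path of $Y$ on $[0,T]$ with probability at least $1-\beta$, and let $U$ be a small neighbourhood of it. The paths whose closed range lies in $U$ form an open set, and $Y^\eps$ is unstopped when it belongs to this set. For any open set $O$ of paths, the portmanteau theorem gives $\liminf\mathbb P(x_{\lfloor\cdot/(\eta\eps)\rfloor}\in O)\ge\mathbb P(Y\in O)-\beta$. Let $\beta\to0$.
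\end{proof}

\subsection{Long delays}
Let $\tau>0$, write $Z$ for $Z^*$, and put $R=Z_0-\T_0Z_0$. On $[0,\tau]$, equation \eqref{e:fast} has the solution
\begin{equation}\label{e:period}
Z_t=\T_0Z_0+e^{-tG}R+\xi_t ,
\end{equation}
where $\xi_t$ is a centred Gaussian vector, independent of $Z_0$, with covariance $S-e^{-tG}Se^{-tG^{\top}}$. The identity $\E Z_\tau=\E Z_0$ reads $(I-e^{-\tau G})\E R=0$, so $\E R=0$. Inserting \eqref{e:period} into $K\Theta_\tau K=GA_\tau$, we find
\begin{equation}\label{e:exact}
\begin{aligned}
\tau K(\Theta_\tau-\Theta_\infty)K={}&-(I-e^{-\tau G})\Cov(R,\T_0Z_0)\\
&-G\int_0^\tau e^{-tG}\big(\Cov R-S\big)e^{-tG^{\top}}\dd t .
\end{aligned}
\end{equation}
By \eqref{e:sym} this matrix is antisymmetric. It involves only covariances, so the mean of $Z_0$, which is the overestimation caused by ties, need not be estimated.

\begin{proof}[Proof of Theorem \ref{thm:horizon}]
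(i) The matrix $G$ is self-adjoint on $L^2(q)$, and its eigenvalues are at least $q_{\min}/\kappa$. Hence $|e^{-tG}|_\infty\le q_{\min}^{-1/2}e^{-tq_{\min}/\kappa}$. For $\tau\ge C\log(2H)$ we thus have $|e^{-\tau G}|_\infty\le1/(4H)$, and $y\in M_\tau$ by Lemma \ref{l:fast}.

By \eqref{e:period}, one period acts by the random map
\[
z\mapsto e^{-\tau G}z+(I-e^{-\tau G})\T_0z+\xi_\tau .
\]
Its Lipschitz constant for $|\cdot|_\infty$ is at most $\gamma+2|e^{-\tau G}|_\infty\le\varrho:=1-1/(2H)$. So $Z_0$ can be realized as the $L^2$ limit of backward compositions of independent copies of this map. Such a composition is $\varrho^k$-Lipschitz in the noise added $k$ periods before the last one.

The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one of them. For any $g$ that is $1$-Lipschitz for $|\cdot|_\infty$, it gives
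\[
\Var g(Z_0)\le\sum_{k\ge0}\varrho^{2k}\tr\Cov\xi_\tau\le2H\tr S .
\]
Apply this to the coordinates of $Z_0$ and of $\T_0Z_0$. Both covariances in \eqref{e:exact} are then at most $CH$. It follows that $|\Theta_\tau-\Theta_\infty|\le CH/\tau$, and \eqref{e:V} gives the claim.

(ii) Here $\T_0=\gamma P$, where $P$ exchanges the coordinates, and $G=K/2$. As $\tau\to\infty$, the covariance of $Z_0$ tends to $\sum_{k\ge0}\gamma^{2k}P^kSP^k$. In the eigenbasis $\mathsf e_\pm=(1,\pm1)/\sqrt2$ of $P$, this matrix has diagonal entries $S_{\pm\pm}/(1-\gamma^2)$ and off-diagonal entry $S_{+-}/(1+\gamma^2)$. The coordinates of $R$ in this basis are $(1\mp\gamma)\langle Z_0,\mathsf e_\pm\rangle$. Hence, after letting $\tau\to\infty$,
\[
\Cov(R,\T_0Z_0)=-HS_{--}\,\mathsf e_-\mathsf e_-^{\top}+O(1),\qquad \Cov R=2HS_{--}\,\mathsf e_-\mathsf e_-^{\top}+O(1).
\]
Take the $(1,2)$ entry of the antisymmetric part of \eqref{e:exact}. The first term contributes $O(1)$. The second contributes
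\begin{align*}
-HS_{--}\int_0^\infty\det\big(Ge^{-tG}\mathsf e_-,\,e^{-tG}\mathsf e_-\big)\dd t+O(1)
&=-HS_{--}\frac{\det(G\mathsf e_-,\mathsf e_-)}{\tr G}+O(1)\\
&=HS_{--}\frac{K_{11}-K_{22}}{2\tr K}+O(1).
\end{align*}
For an antisymmetric $2\times2$ matrix $\Omega$ we have $K\Omega K=(\det K)\Omega$. Since $2S_{--}=S_{11}+S_{22}-2S_{12}$, the result follows from \eqref{e:split}.
\end{proof}

\subsection{The two-state example}
\begin{proof}[Proof of Theorem \ref{thm:example}]
The exchange matrix $P$ is an isometry of $L^2(q)$, so $M_\tau=M$ by Lemma \ref{l:fast}. Put $\chi=\alpha\varphi+1-\alpha$ and $(g_1,g_2)=(2,1/2)$. On $M$, direct differentiation gives
\begin{gather*}
K=\varphi\diag(4,1),\qquad G=\varphi\diag(g_1,g_2),\qquad \Gamma=\diag(1/4,1),\\
\Lambda=2\chi G,\qquad \Phi'=\frac{\chi\sin u}{2\varphi},\qquad \cB_{12}=4\varphi .
\end{gather*}
Let $\omega(\tau)$ be the entry $(GA_\tau)_{12}$ when $\varphi=\chi=1$. Rescaling time and space in \eqref{e:fast} shows that in general $(GA_\tau)_{12}=\chi\varphi\,\omega(\varphi\tau)$. Since $\Lambda$ is diagonal, $(GA_\tau)_{21}=-(GA_\tau)_{12}$. Thus $(\Omega_\tau)_{12}=(GA_\tau)_{12}/(4\varphi^2)$, and
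\begin{equation}\label{e:Vex}
V_\tau(u)=\chi(u)\,\omega\big(\tau\varphi(u)\big)-\Phi'(u).
\end{equation}
This function is periodic, so $Y$ is defined for all time.

We now compute $\omega$, taking $\varphi=\chi=1$. For $\tau=0$, the stationary covariance of \eqref{e:fast} is $(I-\gamma P)^{-1}$. So $A_0=-I$ and $\omega(0)=0$. For $\tau>0$, put
\[
a_i(t)=1-e^{-g_it},\qquad a_i=a_i(\tau),\qquad t_i=\frac{a_i}{2-a_i}=\tanh\frac{g_i\tau}2,\qquad c_i=1+\gamma^2t_i .
\]
Let $Z^1,Z^2$ be the coordinates of $Z_0^*$, so that $R_1=Z^1-\gamma Z^2$ and $R_2=Z^2-\gamma Z^1$. Put
\[
m_1=\E R_1Z^2,\qquad m_2=\E R_2Z^1,\qquad m_0=\E R_1R_2 .
\]
By \eqref{e:period}, coordinate $i$ at time $t$ is $Z^i-a_i(t)R_i+\xi^i_t$. The two noises are independent, and $\Var\xi^i_\tau=a_i(2-a_i)$.

Stationarity of $\E(Z^1)^2$ gives $2\E R_1Z^1-a_1\E R_1^2=2-a_1$. Since $\E R_1^2=\E R_1Z^1-\gamma m_1$, we get $\E R_1Z^1=1-\gamma t_1m_1$. Hence $m_0=m_1-\gamma\E R_1Z^1=c_1m_1-\gamma$. The second coordinate is treated in the same way. Adding the stationarity of $\E Z^1Z^2$, we have
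\[
m_0=c_1m_1-\gamma=c_2m_2-\gamma,\qquad a_1m_1+a_2m_2=a_1a_2m_0 .
\]
With $\mathcal D=(1-\gamma^2t_1t_2)(t_1c_2+t_2c_1)>0$, the solution is
\[
m_1=-\frac{2\gamma t_1t_2c_2}{\mathcal D},\qquad m_2=-\frac{2\gamma t_1t_2c_1}{\mathcal D},\qquad
m_0=-\gamma\,\frac{t_1(1+t_2)c_2+t_2(1+t_1)c_1}{\mathcal D}.
\]
The drift of the first coordinate at time $t$ is $-a_1'(t)R_1-g_1\xi^1_t$. Therefore
\[
\tau(GA_\tau)_{12}=-a_1m_1+m_0\int_0^\tau a_1'(t)a_2(t)\,\dd t,
\]
and likewise with the indices exchanged. Half the difference of the two expressions is
\begin{equation}\label{e:omega}
\tau\omega(\tau)=\frac{\gamma}{\mathcal D}\Big[t_1t_2(a_1c_2-a_2c_1)+\frac{\mathcal I}{2}\big(t_1(1+t_2)c_2+t_2(1+t_1)c_1\big)\Big],
\end{equation}
where, with the substitution $r=e^{-t/2}$,
\[
\mathcal I=\int_0^\tau\big(a_1(t)a_2'(t)-a_1'(t)a_2(t)\big)\dd t=\int_{e^{-\tau/2}}^1(1-r)^2(1+2r+3r^2)\,\dd r .
\]
Thus $\mathcal I>0$, and $\mathcal I\to3/5$ as $\tau\to\infty$. The ratio $a_i/c_i$ is the value at $t_i$ of $2t/((1+t)(1+\gamma^2t))$. This function increases on $[0,1]$, since its derivative has the sign of $1-\gamma^2t^2$. As $t_1>t_2$, we get $a_1c_2>a_2c_1$. Hence $\omega(\tau)>0$ for all $\tau>0$.

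(i) Here $\dd Y=V_\tau(Y)\dd t+\sqrt{1-\alpha}\,\dd B$. By \eqref{e:Vex}, the mean of $V_\tau$ over a period is zero for $\tau=0$ and positive for $\tau>0$. In the first case the scale function is unbounded on both sides, so $Y$ is recurrent. In the second it is bounded above and unbounded below, so $Y_t\to+\infty$ almost surely.

(ii) Now $\chi=\varphi$ and $V_\tau(u)=\varphi\,\omega(\varphi\tau)-\frac12\sin u$. A solution of a periodic scalar differential equation converges if the vector field has a zero, and grows linearly if the field is positive. This settles $\tau=0$.

As $\min(\tau,H)\to\infty$, the bracket in \eqref{e:omega} tends to $12/5$, and $\mathcal D=(8+o(1))(H^{-1}+e^{-\tau/2})$. Since $1\le\varphi\le3$, it follows that, uniformly in $u$,
\[
\varphi\,\omega(\varphi\tau)=\frac{3/10+o(1)}{\tau/H+\tau e^{-\varphi\tau/2}} .
\]
Take $\tau_0$ and $H_0$ large. For $\tau_0\le\tau\le(3/5-\vartheta)H$ this quantity exceeds $1/2$ everywhere, so $V_\tau>0$. For $\tau\ge(3/5+\vartheta)H$ it lies in $(0,1/2)$, so $V_\tau(0)>0>V_\tau(\pi/2)$ and $V_\tau$ has a zero.
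\end{proof}

\section{Conclusion}
Once DQN has learnt the optimal values, the delay continues to act on the weights. It does so only through the areas swept out by the value errors, and the resulting drift is $O(H/\tau)$ relative to supervised learning. Thus the target period has two scales. A delay of order $\log H$ is enough for the values, while a delay of order $H$ can be needed for the weights. In between, the target network can drive away weights that would have converged without it.

The results concern finite MDPs in which every state-action pair is replayed, and weights that start on the optimal manifold. Theorem \ref{thm:limit} gives no rate in $\eta$. We have not treated offline data that omit some pairs, for which the updates need not be normal to the manifold of solutions.

\appendix
\section{Proof of the lemma in Section \ref{s:main}}
\subsection{Proof of Lemma \ref{l:fast}}
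(i) Condition \eqref{e:stable} holds if and only if there is a refresh time $L_1$ at which the solution operators have norms whose supremum over $(\mu_t)$ is less than $1/2$. By Gronwall's lemma these operators are continuous in $G$, uniformly in $(\mu_t)$. So $M_\tau$ is open, and $C,c_0$ can be chosen uniformly on its compact subsets.

For $\tau>0$, one period maps $u$ to $u^+=u+(I-e^{-\tau G})(\gamma P^\mu u-u)$. This map has norm at most $\gamma+2|e^{-\tau G}|_\infty$ for $|\cdot|_\infty$, which gives the first sufficient condition.

For the second, use the inner product of $L^2(q)$, in which $G$ is self-adjoint and positive. By compactness, $|\gamma P^\mu|_q\le\gamma'<1$ for all $\mu$. If $\tau=0$, then
\[
\frac{\dd}{\dd t}\langle u,G^{-1}u\rangle_q=2\langle u,\gamma P^\mu u-u\rangle_q\le-2(1-\gamma')|u|_q^2 .
\]
If $\tau>0$, put $E=I-e^{-\tau G}$ and $p=\gamma P^\mu u-u$. Since $0<E<I$,
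\begin{align*}
\langle u^+,E^{-1}u^+\rangle_q-\langle u,E^{-1}u\rangle_q&=2\langle u,p\rangle_q+\langle p,Ep\rangle_q\\
&\le|u+p|_q^2-|u|_q^2\le-(1-\gamma'^2)|u|_q^2 .
\end{align*}
In both cases \eqref{e:stable} follows.

(ii) A difference of two maxima over $\mathcal A^*(s)$ lies between the smallest and the largest difference of the entries. Hence $\T_0z-\T_0z'=\gamma P^\mu(z-z')$ for a policy $\mu$ that depends measurably on $(z,z')$. So two solutions of \eqref{e:fast} with the same forcing satisfy
\begin{equation}\label{e:sync}
|Z_t-Z_t'|\le Ce^{-c_0t}|Z_0-Z_0'| .
\end{equation}
For a large refresh time $L_1$, the random map $Z_0\mapsto Z_{L_1}$ is therefore $\frac12$-Lipschitz. Its value at $0$ is at most $C\sup_{t\le L_1}|w_t|$. Backward compositions of independent copies of it converge in every $L^p$, and the law of the limit is its unique invariant law. The transition kernel over any refresh time commutes with the kernel over $L_1$, so it also preserves this law. This gives $Z^*$ and its moments. By positive homogeneity, $cZ^*$ solves the equation with forcing $cw$. So \eqref{e:sync} gives \eqref{e:mix}.

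(iii) Realize the forcing for all $y$ at once as $w=\sqrt\alpha K\Gamma^{1/2}B^1+\sqrt{1-\alpha}\,JB^2$, where $B=(B^1,B^2)$ is a standard Brownian motion. By Gronwall's lemma, the solutions at $y$ and $y'$ that start from the same $z$ differ on $[0,L_1]$ by at most $C|y-y'|(|z|+\sup_{t\le L_1}|B_t|)$. Start both from $0$, and let $d_k$ be their $L^2$ distance at time $kL_1$. Then $d_{k+1}\le d_k/2+C|y-y'|$. So the invariant laws can be coupled within $C|y-y'|$ in $L^2$, and then so can the processes $Z^*$ on $[0,\tau]$. The Cauchy--Schwarz inequality gives $|A_\tau(y)-A_\tau(y')|\le C|y-y'|$. \qed

\section{Proof of the lemmas in Section \ref{s:proof}}
\subsection{Proof of Lemma \ref{l:step}}
The functions $b$ and $\Sigma$ are bounded, and so are their first two derivatives in the first variable. Also $\rho_n$ is bounded and $|b(x_n,x_{\bar n})|\le C\rho_n$. The bracket in \eqref{e:dqn} differs by $O(\rho_n)$ from $r_n+\gamma\max_aQ^*(s_n',a)-Q^*_{i_n}$. Given $i_n=i$, the latter has mean zero and variance $v_i$. Hence
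\[
\Sigma(x_n,x_{\bar n})=(J^{\top}\Gamma J)(x_n)+O(\rho_n).
\]
Since $\eta\le\eps$, the three estimates for \eqref{e:dqn} follow at once.

For \eqref{e:sdde}, the delayed argument equals $x_{\bar n}$ on $[n\eta,(n+1)\eta)$. The drift is bounded and the diffusion matrix is $O(\eps)$. So $\E_n|X_t-x_n|^p\le C_p(\eta\eps)^{p/2}$ on this interval, which gives the third estimate. As $\sqrt{\eta\eps}\le\eps$, the conditional $L^2$ norm of $b(X_t,x_{\bar n})$ is $O(\rho_n+\eps)$. It\^o's formula in the first variable then gives
\[
\E_nb(X_t,x_{\bar n})=b(x_n,x_{\bar n})+O\big(\eta(\rho_n+\eps)\big),
\]
and the first estimate follows by integration. The martingale part of $\Delta x_n$ has conditional covariance $\eta^2\Sigma(x_n,x_{\bar n})+\eta\delta I+O(\eta^2\eps)$. The drift part has conditional $L^2$ norm $O(\eta(\rho_n+\eps))$. The Cauchy--Schwarz inequality gives the second estimate. \qed

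\subsection{Proof of Lemma \ref{l:geom}}
The normal space of $M$ is spanned by the $\nabla Q_i$, and near $\cK$ the function $F$ is constant along normal segments. So at points of $M$ near $\cK$ we have $\nabla F=\nabla_Mf$, $J\nabla F=0$ and $J\nabla^2FJ^{\top}=0$. The tangential trace of $\nabla^2F$ differs from $\Delta_Mf$ by the derivative of $F$ along the mean curvature vector, which is zero. This proves the first two claims.

Let $x$ be close to $y\in\cK$, and write $x=y'+J(y')^{\top}\lambda$ with $y'=\pi(x)$. Then
\[
Q(x)-Q^*=K(y')\lambda+O(|\lambda|^2).
\]
In particular $|\lambda|\le C|Q(x)-Q^*|$. Also $|\lambda|+|y'-y|\le C|x-y|$. The derivative of $\langle\nabla Q_i,\nabla F\rangle$ at $y'$ in the direction $\nabla Q_j$ is $\Xi_{ij}+(J\nabla^2FJ^{\top})_{ij}=\Xi_{ij}$. Hence
\[
J(x)\nabla F(x)=\Xi(y')\lambda+O(|\lambda|^2).
\]
Since $\Xi K^{-1}$ is locally Lipschitz, the expansion holds when $|x-y|$ is below a fixed constant. Above that constant, the left side and the main term are bounded, and the term $|x-y|^8$ absorbs both. \qed

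\end{document}
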